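# Blind Deconvolution with an Uncertainty-Aware Likelihood Attains the Known-Kernel Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative image prior can be combined with a Gaussian model of an unknown blur kernel by integrating the kernel out of the likelihood. The resulting uncertainty-aware likelihood (UAL) of Shangguan and Goyal uses only a kernel mean and covariance. Its existing guarantees require a Gaussian kernel population or a linear estimator. We prove that, for large images, UAL loses nothing to an oracle that knows the kernel. Up to a global shift and sign, the UAL posterior has the oracle's mean, minimum mean squared error, and conditional patch distributions, at every noise level where the oracle itself has no phase transition. The result holds for every non-Gaussian convolutional generative prior with finite receptive field and sub-Gaussian pixels, and for every kernel whose frequency response is bounded and has no dead band. The Gaussian kernel model may be misspecified, and its rank may be any $o(n)$, where $n$ is the number of pixels. This range is optimal: for every $\delta>0$, there is a kernel population of rank at most $\delta n$ on which no estimator attains the oracle error.

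## 1 Introduction

Posterior sampling turns a generative prior into a reconstruction method once a forward model is specified. In deblurring, that model is a kernel, and the kernel is rarely known. The natural benchmark is the *oracle posterior*, which conditions on the true kernel as well as the measurement. We ask how much a blind method must know about the kernel to reach this benchmark.

Motion deblurring suggests that little may be needed. Blind diffusion samplers infer the kernel jointly with the image, sometimes using a second diffusion model trained on kernels (Chung et al., 2023; Murata et al., 2023; Laroche et al., 2024). Shangguan and Goyal (2026) instead keep only a mean $\mu$ and covariance $C$ from a kernel bank and use

$$p_{\rm UAL}(y\mid x)=\mathbb E_{k'\sim\mathcal N(\mu,C)}\big[\mathcal N(y;k'*x,\sigma^2I)\big].$$

Motion kernels are thin nonnegative curves, so this Gaussian describes them poorly. Even so, two of their samplers close 86% and 89.5% of the PSNR gap between mean-kernel and true-kernel reconstruction.

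Their theory does not address this effect. Its posterior bound assumes that the kernel parameters really are Gaussian. Its risk analysis concerns linear estimators with a covariance that does not depend on the image. Neither compares UAL with the oracle.

We show that UAL asymptotically reaches the oracle (Theorem 1). The only requirement on the Gaussian model is

$$\log\det(I+nC)+n(k-\mu)^{\mathsf T}(I+nC)^{-1}(k-\mu)=o(n),$$

where $k$ is the true kernel. The noise level stays fixed, so the image remains uncertain. The theorem identifies that remaining uncertainty with the oracle's, both in mean squared error and in the conditional law of patches. In this regime, learning a kernel prior cannot improve the limiting error. Theorem 2 shows that $o(n)$ uncertain kernel modes is the largest possible range for any method.

The proof has three parts. First, we show that a posterior kernel draw carries only $o(n)$ nats about the measurement. The measurement is then typical under both the true kernel and the drawn one. Second, a rigidity result forces two such kernels to agree up to a signed shift, with no dependence on their length. Third, we pass from the kernel to the image. This step needs a separate argument, because a high-dimensional posterior mean need not be stable under small changes of kernel. We instead bound the blind posterior between two oracles, with slightly more and slightly less noise.

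## 2 Background and Related Work

**Blind deconvolution of random signals.** Non-Gaussianity makes the phase of a filter identifiable. The classical theory treats independent inputs (Benveniste et al., 1980; Donoho, 1981; Lii and Rosenblatt, 1982; Shalvi and Weinstein, 1990) or discrete inputs (Gassiat and Gautherat, 1999). Our rigidity proof uses the polyspectral filtering formula (Brillinger, 1965) to reduce a dependent field to the inequality behind minimum-entropy deconvolution. Levin et al. (2009) argued that a small kernel can be estimated from a large image by marginalizing the image. That dimension-counting principle is the closest conceptual predecessor of Theorem 1.

**Sample complexity.** Near-optimal measurement counts are known for generic subspace and sparsity models (Ahmed et al., 2014; Li et al., 2015). For independent Bernoulli–Gaussian signals, efficient recovery is known with signal length polynomial in the kernel length (Kuo et al., 2020), or of order $r\log r$ when the inverse filter has $r$ taps (Sun and Donoho, 2021). These works study exact or stable recovery under specific signal models. We study the Bayes error and the posterior at fixed noise, under a dependent generative prior.

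**Learned priors and Bayesian guarantees.** Nguyen et al. (2025) prove local stability of blind MAP estimation and give a condition under which global MAP returns no blur. Buskulic et al. (2025) analyze linear estimators for blind problems. Magra and van der Vaart (2026) prove a Bernstein–von Mises theorem for an operator parameter as the noise vanishes. We know of no earlier result that identifies a blind posterior with the known-kernel posterior for general convolutional priors, or that does so throughout the range $r=o(n)$.

**Information and estimation.** Log-determinant bounds for Bayesian mixtures are standard (Clarke and Barron, 1990; Kakade and Ng, 2004). Through the mismatch identity of Verdú (2010), they control estimation of the *blurred* image on average over noise levels. They do not by themselves identify the sharp image. We also use Marton's (1986) transportation inequality, the I–MMSE identity (Guo et al., 2005), and the idea of Polyanskiy and Wu (2016) that Gaussian-smoothed entropy is continuous in Wasserstein distance.

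## 3 Method and Guarantees

### 3.1 Forward model and UAL posterior

Images and kernels are real functions on $\mathbb T=(\mathbb Z/L\mathbb Z)^d$, with $n=L^d$ pixels and circular convolution. The dimension $d$ is fixed, and limits are taken along any sequence $L\to\infty$. We write $|\cdot|$ for the Euclidean norm and $\|x\|^2=|x|^2/n$ for the squared norm per pixel. The frequency response of a kernel is $\hat k(\omega)=\sum_vk(v)e^{-i\omega\cdot v}$, and $\operatorname{avg}$ averages over the $n$ frequencies. The measurement is

$$Y=k*X+\sigma e,\qquad X\sim p_0,\quad e\sim\mathcal N(0,I),\tag{1}$$

where $X$ and $e$ are independent and $k=k_n$ is deterministic.

**Assumption 1 (Convolutional prior).** There are a fixed radius $R$, a fixed measurable function $\Gamma$, and i.i.d. random vectors $Z_v$ with a fixed law such that

$$X_v=\Gamma\big((Z_{v+u})_{u\in\{-R,\dots,R\}^d}\big).$$

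We have $\mathbb EX_0=0$ and $\mathbb Ee^{\lambda_0X_0^2}<\infty$ for some $\lambda_0>0$. The field defined by the same formula on $\mathbb Z^d$ is not Gaussian. Constant fields count as Gaussian.

This covers any finite-step, stride-one convolutional diffusion sampler with bounded, nonconstant, centered output. There, $Z_v$ collects all noise injected at pixel $v$. The prior need not have a density. When all kernels have unit sum, centering only subtracts the known mean intensity.

Call a sequence of functions on frequency grids *nondegenerate* if the fraction of points where its modulus is at most $\eta$ has a limit superior that tends to zero as $\eta\downarrow0$.

**Assumption 2 (No dead band).** The true responses satisfy $|\hat k_n|\le1$ and are nondegenerate.

Every fixed nonzero trigonometric polynomial is nondegenerate, because its zero set is Lebesgue-null and the grids equidistribute. Assumption 2 therefore holds for every fixed, finitely supported, nonnegative, unit-sum kernel, including kernels with spectral zeros. It also allows kernels of growing length.

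UAL uses the working model $k'=\mu+F\psi$, with $\psi\sim\mathcal N(0,I_r)$ and $C=FF^{\mathsf T}$. All of $\mu,F,r$ may depend on $n$. Define $U(x)\psi=(F\psi)*x$ and

$$S(x)=\sigma^2I+U(x)U(x)^{\mathsf T},\qquad G(x)=I_r+\sigma^{-2}U(x)^{\mathsf T}U(x).$$

Let $\pi(dx,d\psi\mid y)$ be the posterior of the working model. Its image marginal is the UAL posterior, proportional to $\mathcal N(y;\mu*x,S(x))\,p_0(dx)$. Given $x$ and $y$, the coefficient $\psi$ is Gaussian. The cost of the working model is

$$t_n=\log\det(I+nC)+n(k-\mu)^{\mathsf T}(I+nC)^{-1}(k-\mu).\tag{2}$$

### 3.2 Sampling and alignment

A sampler draws $(X',\psi')$ from a Markov kernel $\nu(\cdot\mid Y)$, and we set $k'=\mu+F\psi'$. Its error is

$$\varepsilon_n=\mathbb E\,D_{\rm KL}\big(\nu(\cdot\mid Y)\,\Vert\,\pi(\cdot\mid Y)\big).$$

A sampler that returns only an image can append $\psi'$ from the Gaussian conditional without changing its divergence.

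A stationary prior cannot determine a global shift, and a symmetric prior cannot determine a global sign. Let $\mathcal T=\{\pm\delta_v:v\in\mathbb T\}$ and

$$\rho(k,k')=\operatorname{avg}\min\{1,|\hat k-\hat k'|\}.$$

Let $T=T(k')\in\mathcal T$ minimize $\rho(k',T*k)$, with a fixed rule for ties. The aligned sample is $\widetilde X=T*X'$. Corollary 2 removes the use of the true kernel from this alignment.

The oracle error is $M_n(\sigma)=\mathbb E\|X-\mathbb E[X\mid Y]\|^2$, computed under (1). It is nondecreasing in $\sigma$. We call $\sigma$ *regular* if

$$\lim_{\eta\downarrow0}\ \limsup_n\,\big[M_n(\sigma+\eta)-M_n(\sigma-\eta)\big]=0.$$

Regularity concerns only the non-blind problem. It excludes a jump in the limiting oracle error.

### 3.3 Oracle equivalence and its limit

Write $\mathsf W_1$ and $\mathsf W_2$ for the Euclidean Wasserstein distances.

**Theorem 1 (UAL attains the oracle posterior).** *Suppose Assumptions 1 and 2 hold, $t_n=o(n)$, and $\varepsilon_n=o(n)$.*

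*(a) At every $\sigma>0$, $\mathbb E\rho(k',T*k)\to0$.*

*(b) At every regular $\sigma$,*

$$\mathbb E\big\|\mathbb E[\widetilde X\mid Y]-\mathbb E[X\mid Y]\big\|^2\to0.\tag{3}$$

*The aligned posterior mean has error $M_n(\sigma)+o(1)$. One aligned sample has error $2M_n(\sigma)+o(1)$, matching an oracle sample.*

*(c) If also $\nu=\pi$, then at every regular $\sigma$ and for every finite window $B\subset\mathbb Z^d$,*

$$\frac1n\sum_v\mathbb E\,\mathsf W_1\big(\operatorname{Law}(\widetilde X_{v+B}\mid Y),\operatorname{Law}(X_{v+B}\mid Y)\big)\to0.\tag{4}$$

*For $\nu=\pi$, with no regularity assumption, the integrals of the quantities in (3) and (4) over $\sigma$ in any compact subinterval of $(0,\infty)$ tend to zero.*

Part (c) also covers ensemble prediction. The continuous ranked probability score (CRPS) is Lipschitz in $\mathsf W_1$, so UAL attains the oracle's mean pixelwise CRPS. Appendices A–C prove Theorem 1.

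If $C$ has rank $r$ and bounded trace, the log determinant in (2) is $O(r\log(1+n/r))$. This is $o(n)$ whenever $r=o(n)$. No method extends that range.

**Theorem 2 (Linear rank prevents oracle error).** *Fix a prior satisfying Assumption 1, $\sigma>0$, and $\delta\in(0,1)$. There are constants $a\in(0,1]$ and $c>0$, and kernel populations $q_n$ with $|\hat k|\equiv a$ and covariance rank at most $\delta n$, such that for all large $n$ every estimator $\hat x$ satisfies*

$$\mathbb E\min_{T\in\mathcal T}\|T*\hat x(Y)-X\|^2\ \ge\ \mathbb E_{k\sim q_n}M_n(\sigma)+c.$$

*Here $k\sim q_n$ is independent of $(X,e)$, and the estimator may use $p_0$ and $q_n$.*

Appendix D gives the proof.

**Remark 1 (Gaussian priors).** Non-Gaussianity is necessary. Under a stationary Gaussian prior, a kernel and its reflection produce the same measurement law. In one dimension, part (a) then cannot hold for both $(2\delta_0+\delta_1)/3$ and its reflection.

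## 4 Consequences for UAL

**Kernel populations.** Two moments suffice for an arbitrary population, and the covariance may be truncated.

**Corollary 1 (Moment matching).** *Suppose Assumption 1 holds. Let $k\sim q_n$, with $|\hat k|\le1$ and*

$$\lim_{\eta\downarrow0}\limsup_n\mathbb E\operatorname{avg}\mathbf 1\{|\hat k|\le\eta\}=0.$$

*Let UAL use the population mean and its leading $r=o(n)$ covariance modes, with discarded variance tending to zero. For $\nu=\pi$, the $\sigma$-integrals of the quantities in (3) and (4) tend to zero in $q_n$-probability.*

The moments need not be accurate. Rescaling $C$ by a constant changes $t_n$ by at most a constant factor. For fixed, finitely supported $\mu$ and $C$, every fixed $k\in\mu+\operatorname{range}C$ has $t_n=O(\log n)$. The guarantee therefore survives any change of population within that affine space, subject to Assumption 2.

**Alignment.** The oracle error can be attained from the data alone.

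**Corollary 2 (Removing the true kernel).** *Assume the hypotheses of Theorem 1, with $\sigma$ regular.*

*(i) Let $k''$ be the kernel of a second draw, independent given $Y$. Let $T^\circ\in\mathcal T$ minimize $\rho(k',T^\circ*k'')$, and set $\hat x=\mathbb E[T^\circ*X'\mid Y,k'']$. Then*

$$\mathbb E\big\|T(k'')*\hat x-\mathbb E[X\mid Y]\big\|^2\to0.$$

*(ii) Suppose $k,\mu,C$ are fixed and finitely supported, with $k\in\mu+\operatorname{range}C$. If all kernels in that affine space have unit sum and zero centroid, then (b) and (c) hold with $X'$ in place of $\widetilde X$.*

**Likelihood normalization.** Shangguan and Goyal observe a change of only 0.03 dB when their PnP-DM sampler omits the log determinant. In the present setting, its effect vanishes in the limit.

**Corollary 3 (Quadratic-only energy).** *Suppose Assumptions 1 and 2 hold and $t_n=o(n)$. Parts (a)–(c) also hold for the posterior obtained by deleting $\frac12\log\det S(x)$ from the UAL negative log likelihood.*

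Appendix D proves the three corollaries.

## 5 Conclusion and limitations

For non-Gaussian convolutional priors, a Gaussian kernel model of cost $o(n)$ gives the same limiting reconstruction error and local uncertainty as the true kernel. With a linear number of uncertain modes, no estimator does so in general.

The theorem is asymptotic and supplies no convergence rate. It assumes scalar images, a correct stationary prior with fixed receptive field, and a known noise level. It does not cover aligned face priors, global attention, or kernels with a dead frequency band, so it does not apply literally to the FFHQ experiments that motivated it. Parts (a) and (b) tolerate vanishing sampler divergence per pixel, but we do not show that a particular sampler achieves this efficiently.

## Appendix A. Information and transport bounds

We show that conditioning on the sampled kernel leaves both the true and sampled images close to the prior. Throughout, $L$ is large relative to $R$. We repeatedly use the entropy inequality

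$$\mathbb E_{P'}f\le D_{\rm KL}(P'\Vert P)+\log\mathbb E_Pe^f.\tag{5}$$

### A.1 Properties of the prior

**Lemma 1.** *There are constants $K\ge1$ and $\lambda>0$, and a concave nondecreasing function $\phi$ with $\phi(0+)=0$, all independent of $n$, such that:*

*(i) $\mathbb Ee^{\langle a,X\rangle}\le e^{K^2|a|^2/2}$ for all $a$, and $\log\mathbb Ee^{\lambda|X|^2}=O(n)$.*

*(ii) With $P=\operatorname{Law}(X,e)$, every law $P'$ of finite divergence satisfies $\mathsf W_2^2(P',P)\le n\,\phi(D_{\rm KL}(P'\Vert P)/n)$.*

*Proof.* Put $H_v=(X_v,e_v)$ and $\chi=(4R+1)^d$. Each $H_v$ shares inputs with fewer than $\chi$ other sites. Greedy coloring partitions the sites into at most $\chi$ classes, each consisting of independent variables. Hölder's inequality gives

$$\log\mathbb Ee^{\sum_vf_v(H_v)}\le\frac1\chi\sum_v\log\mathbb Ee^{\chi f_v(H_v)}.\tag{6}$$

This proves (i), since $X_0$ is centered and sub-Gaussian.

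For (ii), write $D_{\rm KL}(P'\Vert P)=ns$. Reweight the law of $(Z,e)$ by $(dP'/dP)(X,e)$. The new law has divergence $ns$ from a product measure and pushes forward to $P'$.

Marton's inequality states that such a law can be coupled with the product measure so that the expected fraction of unequal coordinates is at most $\sqrt{s/2}$ (Boucheron et al., 2013, Chapter 8). The induced fields $H\sim P$ and $H'\sim P'$ therefore differ at an expected fraction of at most $\chi\sqrt s$ of the sites.

Let $f_b(h)=|h|^2\mathbf 1\{|h|>b\}$. Then

$$|H_v-H_v'|^2\le4b^2\mathbf 1\{H_v\ne H_v'\}+2f_b(H_v)+2f_b(H_v').$$

Choose $\lambda_1>0$ with $\mathbb Ee^{\lambda_1|H_0|^2}<\infty$. The quantity $\beta(b)=\log\mathbb Ee^{\lambda_1f_b(H_0)}$ tends to zero as $b\to\infty$. By (5) and (6),

$$\frac1n\sum_v\mathbb Ef_b(H_v')\le\frac{\chi s+\beta(b)}{\lambda_1}.$$

The same bound holds for $H$. Take $\phi(s)=c\inf_{b>0}\{b^2\sqrt s+s+\beta(b)\}$ with a sufficiently large constant $c$. ∎

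In particular, $\operatorname{Cov}X\preceq K^2I$.

### A.2 The sampled kernel carries little information

Let $Q$ be the joint law under the working model. Define the sampled residual and its joint divergence by

$$e'=\frac{Y-k'*X'}\sigma,\qquad D=D_{\rm KL}\big(\operatorname{Law}(X',\psi',e')\,\Vert\,p_0\otimes\mathcal N(0,I_r)\otimes\mathcal N(0,I)\big).$$

From here through Appendix C, the hypotheses of Theorem 1 are in force.

**Lemma 2.** *For all $x$ and $\kappa\ge1$,*

$$\log\det G(x)\le\kappa t_n+\frac{|x|^2}{\kappa\sigma^2}.\tag{7}$$

*Moreover, $D=o(n)$ and $I(\psi';Y)=o(n)$.*

*Proof.* Let $A_x$ be convolution by $x$. Put $N=A_x^{\mathsf T}A_x/(n\sigma^2)$, $H=\sqrt nF$, and $J=I+\kappa H^{\mathsf T}H$. Then

$$\operatorname{tr}N=|x|^2/\sigma^2,\qquad HJ^{-1}H^{\mathsf T}\preceq I/\kappa,\qquad G(x)\preceq J+H^{\mathsf T}NH.$$

By concavity of the log determinant,

$$\log\det G(x)\le\log\det J+\operatorname{tr}(NHJ^{-1}H^{\mathsf T})\le\kappa\log\det(I+nC)+\frac{|x|^2}{\kappa\sigma^2}.$$

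This proves (7). Letting $\kappa\to\infty$ slowly shows that $\mathbb E\log\det G=o(n)$ at any random image whose mean squared norm is $O(n)$.

*The divergence.* Changing variables from $e'$ to $Y$ gives $D=D_{\rm KL}(P_Y\Vert Q_Y)+\varepsilon_n$, where $P_Y$ is the law in (1). Set $b=(k-\mu)*X$. Convexity and the Gaussian divergence formula give

$$D_{\rm KL}(P_Y\Vert Q_Y)\le\tfrac12\mathbb E\log\det G(X)+\tfrac12\mathbb E\,b^{\mathsf T}S(X)^{-1}b.$$

Since $b^{\mathsf T}S^{-1}b=\min_a\{|a|^2+|b-Ua|^2/\sigma^2\}$, the last expectation is at most

$$\min_a\Big\{|a|^2+\frac{K^2n}{\sigma^2}|k-\mu-Fa|^2\Big\}\le\max\{1,K^2/\sigma^2\}\,t_n.$$

Thus $D=o(n)$. Lemma 1(ii) then gives $\mathbb E|X'|^2+\mathbb E|e'|^2=O(n)$.

*The mutual information.* Define

$$\iota(\psi,x,y)=\log\frac{\pi(\psi\mid x,y)}{\mathcal N(\psi;0,I_r)}=\log\frac{\mathcal N(y;\mu*x+U(x)\psi,\sigma^2I)}{\mathcal N(y;\mu*x,S(x))}.$$

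In singular coordinates of $U(x)/\sigma$, a singular value $s$ contributes the following factor to $\mathbb E_Q[e^\iota\mid x]$:

$$\int\frac{\mathbb E_\psi\,\mathcal N(y;s\psi,1)^2}{\mathcal N(y;0,1+s^2)}\,dy=\frac1{2\sqrt\pi}\int\frac{\mathcal N(y;0,s^2+\frac12)}{\mathcal N(y;0,s^2+1)}\,dy=1+s^2.$$

Hence $\mathbb E_Qe^{\iota-\log\det G(x)}=1$. Inequality (5) gives $\mathbb E\iota(\psi',X',Y)\le D+\mathbb E\log\det G(X')$. The chain rule now yields

$$\begin{aligned}I(\psi';Y)&\le\mathbb E\,D_{\rm KL}\big(\operatorname{Law}(\psi'\mid X',Y)\,\Vert\,\mathcal N(0,I_r)\big)\\&\le D+\mathbb E\iota\le2D+\mathbb E\log\det G(X')=o(n).\qquad\blacksquare\end{aligned}$$

**Lemma 3 (Typical copies).** *On an enlarged probability space there are pairs $(X^\circ,e^\circ)$ and $(X^\bullet,e^\bullet)$, each distributed as $(X,e)$ and each independent of $\psi'$, such that*

$$\mathbb E\big[\|X-X^\circ\|^2+\|e-e^\circ\|^2+\|X'-X^\bullet\|^2+\|e'-e^\bullet\|^2\big]\to0.$$

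*Proof.* The mean divergence of $\operatorname{Law}(X,e\mid\psi')$ from $P$ is $I(X,e;\psi')\le I(Y;\psi')$. The mean divergence of $\operatorname{Law}(X',e'\mid\psi')$ from $P$ is at most $D$. Conditionally on $\psi'$, couple each law optimally with $P$. The couplings can be chosen measurably (Villani, 2009, Corollary 5.22). Lemma 1(ii), Lemma 2, and Jensen's inequality complete the proof. ∎

Let $\Pi$ be the Fourier projection onto a symmetric frequency set determined by $\psi'$, containing a fraction $\alpha$ of the frequencies. The copies are independent of $\Pi$ and have covariance at most $K^2I$. Therefore

$$\mathbb E\|\Pi A\|^2\le2K^2\mathbb E\alpha+o(1)\qquad\text{for }A\in\{X,e,X',e'\},\tag{8}$$

uniformly in $\Pi$.

## Appendix B. Kernel recovery

### B.1 Rigidity for kernels of any length

A sampled kernel can have a large response at some frequencies. The next statement accommodates this by attenuating those frequencies.

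**Proposition 1 (Rigidity).** *Let $k_n'$ be any deterministic real kernels, and put $\hat g=1/\max\{1,|\hat k'|\}$. If*

$$\mathsf W_2^2\Big(\operatorname{Law}\big(g*(k*X+\sigma e)\big),\operatorname{Law}\big(g*(k'*X+\sigma e)\big)\Big)=o(n),\tag{9}$$

*then $\min_{T\in\mathcal T}\rho(k',T*k)\to0$.*

*Proof.* Couple the two fields optimally and apply a common uniform random shift. This gives a jointly stationary pair $(A,A')$ with $\mathbb E\|A-A'\|^2\to0$. For any real filters $u$ with $|\hat u|\le1$,

$$\mathbb E|(u*A)_v-(u*A')_v|^2\le\mathbb E\|A-A'\|^2\to0.$$

Each of these pixels is a linear form in $(X,e)$ whose coefficient vector has bounded Euclidean norm. Lemma 1(i) bounds all its moments. By telescoping products and Hölder's inequality, joint moments of $u*A$ and $u*A'$ of any fixed order differ by $o(1)$. The same holds for their joint cumulants.

*Magnitude.* Put $a=\hat g|\hat k|$ and $b=\hat g|\hat k'|$, both with values in $[0,1]$. The spectral density $f$ of $X$ is a fixed, nonzero, nonnegative trigonometric polynomial. Compare variances with $\hat u=\mathbf 1\{a>b\}$ and with $\hat u=\mathbf 1\{a<b\}$. The noise contributions cancel, leaving

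$$\operatorname{avg}f\,|a^2-b^2|\to0.$$

Since $f$ is nondegenerate, $a-b\to0$ in measure on the frequency grid. With $z=\big||\hat k'|-|\hat k|\big|$, we have $\max\{1,|\hat k'|\}\le1+z$, so $|a-b|\ge z/(1+z)$. Consequently,

$$|\hat k'|-|\hat k|\to0,\qquad a-|\hat k|\to0,\qquad b-|\hat k|\to0\quad\text{in measure}.\tag{10}$$

*Phase.* The finite-dimensional moment generating functions of the field on $\mathbb Z^d$ are finite everywhere. Since the field is not Gaussian, there is an order $\ell\ge3$ for which

$$\gamma(v_1,\dots,v_{\ell-1})=\operatorname{cum}(X_{v_1},\dots,X_{v_{\ell-1}},X_0)$$

is not identically zero. A cumulant vanishes when its arguments split into independent groups. Thus $\gamma$ has finite support, and it equals the torus cumulant for large $L$. For a stationary field $V$, define

$$\mathcal K(V)=\sum_{v_1,\dots,v_{\ell-1}}\gamma(v_1,\dots,v_{\ell-1})\operatorname{cum}(V_{v_1},\dots,V_{v_{\ell-1}},V_0).$$

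Let $\operatorname{avg}_0$ average over frequency tuples with $\omega_1+\dots+\omega_\ell=0$. If $V$ is $h*X$ plus an independent Gaussian field, multilinearity and Fourier inversion give

$$\mathcal K(V)=\operatorname{avg}_0\Big[|\hat\gamma(\omega_1,\dots,\omega_{\ell-1})|^2\prod_{j=1}^\ell\hat h(\omega_j)\Big].\tag{11}$$

Write $\operatorname{sgn}z=z/|z|$, with $\operatorname{sgn}0=1$. Choose $\hat u=\overline{\operatorname{sgn}\hat k}$ and put $\theta=\hat u\operatorname{sgn}\hat k'$. The fields $u*A$ and $u*A'$ have signal responses $a$ and $b\theta$, and their values of $\mathcal K$ differ by $o(1)$.

Each $\omega_j$ is uniform under $\operatorname{avg}_0$. By (10), we may replace $a$ and $b$ by $|\hat k|$ in (11). Taking real parts gives

$$\operatorname{avg}_0\Big[|\hat\gamma|^2\prod_j|\hat k(\omega_j)|\ \Big(1-\operatorname{Re}\prod_j\theta(\omega_j)\Big)\Big]\to0.$$

The last factor lies in $[0,2]$. The weight before it is a finite product of nondegenerate functions, and is therefore nondegenerate. Hence $\operatorname{avg}_0\operatorname{Re}\prod_j\theta(\omega_j)\to1$.

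Let $h$ be the real filter with $\hat h=\theta$. Parseval's identity gives $|h|=1$, and

$$\operatorname{avg}_0\prod_j\theta(\omega_j)=\sum_vh(v)^\ell\le\max_v|h(v)|^{\ell-2}.$$

Thus $\max_v|h(v)|\to1$, so $|h-T|\to0$ for suitable $T\in\mathcal T$. Since $\hat k'=|\hat k'|\,\theta\operatorname{sgn}\hat k$, equation (10) yields $\hat k'-\hat T\hat k\to0$ in measure. ∎

### B.2 Proof of Theorem 1(a)

Construct $g$ from the sampled kernel. The responses of $g$, $g*k$, and $g*k'$ are bounded by one. Since $k*X+\sigma e=k'*X'+\sigma e'$, Lemma 3 gives

$$\mathbb E\big\|g*(k*X^\circ+\sigma e^\circ)-g*(k'*X^\bullet+\sigma e^\bullet)\big\|^2\to0.$$

Conditionally on $\psi'$, these two fields couple the laws in (9). The squared distance in (9), divided by $n$, therefore tends to zero in probability.

Proposition 1 holds along every subsequence. So for each $\eta>0$ there is $\delta>0$ such that, for large $n$, squared distance at most $\delta n$ implies $\rho(k',T*k)\le\eta$. Since $\rho\le1$, part (a) follows. ∎

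### B.3 The sampled blurred image

Set $W=k*X$, $W'=k'*X'$, and $W^\bullet=k*T*X^\bullet$.

**Lemma 4.** *Both $\mathbb E\|W'-k*\widetilde X\|^2$ and $\mathbb E\|W'-W^\bullet\|^2$ tend to zero. Given $\psi'$, the pair $(W^\bullet,e^\bullet)$ has the law of $(W,e)$ or of $-(W,e)$. In particular, $\mathbb E\|W'\|^2=\mathbb E\|W\|^2+o(1)$.*

*Proof.* Put $\epsilon=\rho(k',T*k)$. Let $\Pi$ project onto the frequencies where $|\hat k'-\hat T\hat k|>\sqrt\epsilon$. Their fraction is at most $\sqrt\epsilon$. On the remaining frequencies, Lemma 3 gives

$$\mathbb E\|(I-\Pi)(W'-k*\widetilde X)\|^2\le\mathbb E\big[\epsilon\|X'\|^2\big]\le2K^2\mathbb E\epsilon+o(1).$$

On the exceptional frequencies, use $W'=k*X+\sigma e-\sigma e'$ to obtain

$$\|\Pi(W'-k*\widetilde X)\|\le\|\Pi X\|+\sigma\|\Pi e\|+\sigma\|\Pi e'\|+\|\Pi X'\|.$$

Part (a) and (8) prove the first limit, and Lemma 3 gives the second. The conditional law follows from stationarity of $X^\bullet$ and symmetry of $e^\bullet$. ∎

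## Appendix C. Recovery of the oracle posterior

### C.1 Comparison with two neighboring oracles

Write $m=\mathbb E[W\mid Y]$ and $m'=\mathbb E[W'\mid Y]$.

**Proposition 2.** *For fixed $0<\sigma_-<\sigma<\sigma_+$,*

$$\mathbb E\|m'-m\|^2\le4\big[M_n(\sigma_+)-M_n(\sigma_-)\big]+o(1).$$

*Proof.* Let $N_n(s)$ be the per-pixel minimum mean squared error for estimating $W$ from $W+se$. The chain rule gives

$$D_{\rm KL}\big(\operatorname{Law}(W',e')\,\Vert\,\operatorname{Law}(W')\otimes\mathcal N(0,I)\big)\le D.\tag{12}$$

*The noisier oracle predicts $W'$.* Add independent Gaussian noise of variance $\sigma_+^2-\sigma^2$ to $Y$, obtaining $Y_+$. Put $m_+=\mathbb E[W\mid Y_+]$ and $\alpha=1-\sigma^2/\sigma_+^2$. Under the reference law in (12), the conditional law of $Y$ given $(W',Y_+)$ is

$$\mathcal N\big(\alpha W'+(1-\alpha)Y_+,\ \alpha\sigma^2I\big).$$

By (5), a law with mean $b$ has divergence at least $|b-b_0|^2/(2s^2)$ from $\mathcal N(b_0,s^2I)$. The chain rule and (12) therefore give

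$$\mathbb E\big|\mathbb E[Y\mid W',Y_+]-\alpha W'-(1-\alpha)Y_+\big|^2\le2\alpha\sigma^2D.$$

The true model gives $\mathbb E[Y\mid Y_+]=\alpha m_++(1-\alpha)Y_+$ exactly. Conditioning the preceding difference on $Y_+$ yields

$$\mathbb E\big|\mathbb E[W'\mid Y_+]-m_+\big|^2\le2\sigma^2D/\alpha=o(n).$$

Expanding the square and applying Lemma 4, we obtain

$$\mathbb E\|W'-m_+\|^2=\mathbb E\|W\|^2-\mathbb E\|m_+\|^2+o(1)=N_n(\sigma_+)+o(1).\tag{13}$$

*The sampler retains the uncertainty of the cleaner oracle.* Define $\tau^{-2}=\sigma_-^{-2}-\sigma^{-2}$. Let $\xi,\zeta$ be fresh standard Gaussian vectors, and put $V=W'+\tau\xi$. Let $p_*$ be the density of $(W'+\sigma\zeta,W'+\tau\xi)$. By (12), the law of $(Y,V)$ has divergence at most $D$ from $p_*$. Its differential entropy thus satisfies

$$h(Y,V)\ge-\mathbb E\log p_*(Y,V)-D.\tag{14}$$

Set $z=(y/\sigma,v/\tau)$ and $\overline W=(W'/\sigma,W'/\tau)$. Up to an additive constant, $-\log p_*(y,v)$ equals

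$$\Phi(z)=-\log\mathbb Ee^{-|z-\overline W|^2/2}.$$

Let $\mathbb E_z$ denote expectation after reweighting by this exponential. Then $\nabla\Phi=\mathbb E_z[z-\overline W]$. Also, $\Phi$ equals $\frac12\mathbb E_z|z-\overline W|^2$ plus the divergence of the reweighted law from the original law. Hence $|\nabla\Phi|^2\le2\Phi$, so $\sqrt{2\Phi}$ is 1-Lipschitz. Jensen's inequality gives $2\Phi(z)\le\mathbb E|z-\overline W|^2$.

Now put $(Y^\bullet,V^\bullet)=(W^\bullet+\sigma e^\bullet,W^\bullet+\tau\xi)$. Its mean squared distance from $(Y,V)$ is $o(n)$ by Lemmas 3 and 4. At either pair, $\mathbb E\Phi=O(n)$. The Lipschitz bound and Cauchy–Schwarz therefore give

$$-\mathbb E\log p_*(Y,V)=-\mathbb E\log p_*(Y^\bullet,V^\bullet)+o(n).$$

Given $\psi'$, the pair $(Y^\bullet,V^\bullet)$ has the law of $(Y,W+\tau\xi)$, up to a global sign. Cross-entropy is at least entropy, and entropy does not change with the sign. Substituting in (14) and subtracting $h(Y)$ gives

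$$h(V\mid Y)\ge h(W+\tau\xi\mid Y)-o(n).\tag{15}$$

The Gaussian maximum-entropy bound, applied to $V-m'$, gives

$$h(V\mid Y)-h(\tau\xi)\le\frac n{2\tau^2}\mathbb E\|W'-m'\|^2.$$

The I–MMSE identity states that $\frac d{ds}I(W;\sqrt sW+e)=\frac n2N_n(s^{-1/2})$ for square-integrable $W$ (Guo et al., 2005). Precisions add across independent Gaussian observations, so

$$h(W+\tau\xi\mid Y)-h(\tau\xi)=\frac n2\int_{\sigma^{-2}}^{\sigma_-^{-2}}N_n(s^{-1/2})\,ds\ge\frac n{2\tau^2}N_n(\sigma_-).$$

Together with (15), these bounds prove

$$\mathbb E\|W'-m'\|^2\ge N_n(\sigma_-)-o(1).\tag{16}$$

*Combining the bounds.* Since $m'=\mathbb E[W'\mid Y,Y_+]$, orthogonality, (13), and (16) give

$$\mathbb E\|m'-m_+\|^2\le N_n(\sigma_+)-N_n(\sigma_-)+o(1).$$

Also, $\mathbb E\|m-m_+\|^2=N_n(\sigma_+)-N_n(\sigma)$.

Finally, couple the observations at $\sigma_-$ and $\sigma_+$ by adding noise, and let $\Delta$ be the difference of their oracle image means. Then

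$$N_n(\sigma_+)-N_n(\sigma_-)=\mathbb E\|k*\Delta\|^2\le\mathbb E\|\Delta\|^2=M_n(\sigma_+)-M_n(\sigma_-).$$

The triangle inequality completes the proof. ∎

### C.2 Proof of Theorem 1(b)

At regular $\sigma$, Proposition 2 gives $\mathbb E\|m'-m\|^2\to0$. Set $\Delta=\mathbb E[\widetilde X-X\mid Y]$. Lemma 4 implies $\mathbb E\|k*\Delta\|^2\to0$.

Let $\Pi_\eta$ project onto the frequencies where $|\hat k|\le\eta$. Then

$$\mathbb E\|\Delta\|^2\le\eta^{-2}\mathbb E\|k*\Delta\|^2+2\mathbb E\|\Pi_\eta X'\|^2+2\mathbb E\|\Pi_\eta X\|^2.$$

Let $n\to\infty$ and then $\eta\downarrow0$. Equation (8) and Assumption 2 prove (3).

Orthogonality gives the error of the posterior mean. For a sample, $\widetilde X$ and $X$ are independent given $Y$, and $\mathbb E\|\widetilde X\|^2=\mathbb E\|X\|^2+o(1)$ by Lemma 3. Thus

$$\mathbb E\|\widetilde X-X\|^2=2\mathbb E\|X\|^2-2\mathbb E\|\mathbb E[X\mid Y]\|^2+o(1)=2M_n(\sigma)+o(1).\qquad\blacksquare$$

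### C.3 Proof of Theorem 1(c)

Under Gaussian noise, the posterior mean along a line determines a posterior moment generating function. This lets us pass from means to patch laws.

Fix $\eta>0$. Let $j$ be the filter with response $1/\hat k$ where $|\hat k|>\eta$, and zero elsewhere. Then

$$j*W-X=-\Pi_\eta X,\qquad j*W'-\widetilde X=j*(W'-k*\widetilde X)-\Pi_\eta\widetilde X.$$

By Lemma 4 and (8), both differences vanish in mean square per pixel as $n\to\infty$ and then $\eta\downarrow0$. It therefore suffices to prove (4) for $j*W'$ and $j*W$ at fixed $\eta$.

For $a\in\mathbb R^B$, define $\lambda_v$ by $\langle\lambda_v,w\rangle=\sum_{u\in B}a_u(j*w)_{v+u}$. With $A=\sum_u|a_u|/\eta$, we have

$$|\lambda_v|\le A,\qquad\sum_v\langle\lambda_v,w\rangle^2\le A^2|w|^2.$$

The conditional laws of $W$ and $W'$ are each proportional to $e^{-|y-w|^2/(2\sigma^2)}$ times a measure that does not depend on $y$. Tilting either law by $e^{s\langle\lambda_v,w\rangle}$ replaces $y$ by $y+s\sigma^2\lambda_v$. Hence

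$$\Lambda_v(y):=\log\mathbb E[e^{\langle\lambda_v,W\rangle}\mid Y=y]=\int_0^1\langle\lambda_v,m(y+s\sigma^2\lambda_v)\rangle\,ds.$$

The corresponding function $\Lambda_v'$ for $W'$ satisfies the same identity with $m'$.

A change of measure in $e$, followed by Cauchy–Schwarz, gives

$$\mathbb E|f(Y+b)|\le e^{|b|^2/(2\sigma^2)}\big(\mathbb Ef(Y)^2\big)^{1/2}$$

for any function $f$ and fixed vector $b$. Consequently,

$$\frac1n\sum_v\mathbb E|\Lambda_v(Y)-\Lambda_v'(Y)|\le Ae^{\sigma^2A^2/2}\big(\mathbb E\|m-m'\|^2\big)^{1/2}\to0.\tag{17}$$

Choose $v$ uniformly at random. Lemma 1(i) bounds $\mathbb Ee^{\Lambda_v(Y)}$ uniformly in $n$. Fix $\delta>0$. By (17), Markov's inequality, and a union bound, there are constants $c_a$ such that, with probability at least $1-\delta$, both conditional patch laws belong to

$$\mathcal P=\Big\{P':\int e^{\langle a,z\rangle}P'(dz)\le c_a\ \text{ for all }a\in\mathbb Q^B\Big\}.$$

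This set is compact in $\mathsf W_1$. The log moment generating function at each rational $a$ is continuous on it, by the bound at $2a$. These functions separate its points. By compactness, sufficiently close agreement at finitely many rational $a$ forces any prescribed closeness in $\mathsf W_1$.

Equation (17) therefore makes the distance between the two patch laws tend to zero in probability. Its second moment is bounded, so it also tends to zero in mean. ∎

### C.4 Averaging over the noise level

The functions $M_n$ are monotone and bounded by $K^2$. By Helly's selection theorem, every subsequence has a further subsequence on which they converge pointwise. All but countably many $\sigma$ are continuity points of the limit, and are regular along that further subsequence.

For $\nu=\pi$, the proof of Lemma 2 bounds $D/n$, and hence $\mathbb E\|X'\|^2$, uniformly on compact intervals of positive $\sigma$. The quantities in (3) and (4) are therefore uniformly bounded there. Dominated convergence proves the last assertion of Theorem 1. ∎

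## Appendix D. Lower bound and corollaries

### D.1 Proof of Theorem 2

For large $n$, partition the frequencies into blocks closed under negation, with sizes $n_j\in[1/\delta,4/\delta]$. Let $\Pi_j$ be their Fourier projections. On block $j$, set $\hat k=as_j$, where the $s_j$ are independent uniform signs. The kernel is real, and its covariance has rank at most $\delta n$.

Given $X=x$, the blocks $\Pi_jY$ are independent. Each is an equal mixture of Gaussians with means $\pm a\Pi_jx$. Bound its divergence from centered noise by $\log(1+\chi^2)$, which equals

$$\log\cosh\big(a^2|\Pi_jx|^2/\sigma^2\big)\le\frac{a^4|\Pi_jx|^4}{2\sigma^4}.$$

Lemma 1(i) gives $\mathbb E|\Pi_jX|^4\le16K^4n_j^2$. Since $\sum_jn_j^2\le4n/\delta$,

$$I(X;Y)\le\frac{32K^4a^4}{\delta\sigma^4}\,n.$$

Let $T$ be the minimizing alignment. It takes at most $2n$ values, so $I(X;Y,T)\le I(X;Y)+\log(2n)$. By (5) and Lemma 1(i),

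$$\mathbb E|\mathbb E[X\mid Y,T]|^2\le2K^2I(X;Y,T).$$

The aligned estimate is a function of $(Y,T)$. With $v_0=\mathbb EX_0^2>0$, it follows that

$$\mathbb E\|T*\hat x(Y)-X\|^2\ge v_0-\frac{64K^6a^4}{\delta\sigma^4}-\frac{2K^2\log(2n)}n.$$

The oracle can undo the signs and apply scalar linear shrinkage. Its error is at most $v_0-a^2v_0^2/(a^2v_0+\sigma^2)$. For sufficiently small fixed $a$, the $a^2$ term exceeds the $a^4$ term, which proves the theorem. ∎

### D.2 Proof of Corollary 1

Let $\Delta_n$ be the discarded variance. Since $\operatorname{tr}C\le\mathbb E|k|^2\le1$,

$$\begin{aligned}\mathbb Et_n&=\log\det(I+nC)+\operatorname{tr}\big(nC(I+nC)^{-1}\big)+n\Delta_n\\&\le2r\log(1+n/r)+n\Delta_n=o(n).\end{aligned}$$

Fix $\delta>0$. Markov's inequality gives numbers $\eta_j>0$, integers $J_n\to\infty$, and kernel sets of probability at least $1-\delta$ on which

$$t_n\le2\mathbb Et_n/\delta,\qquad\operatorname{avg}\mathbf 1\{|\hat k|\le\eta_j\}\le1/j\quad(j\le J_n).$$

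Every sequence selected from these sets satisfies the hypotheses of Theorem 1. The convergence is therefore uniform on them. ∎

### D.3 Proof of Corollary 2

By Lemmas 1 and 3, $\|X'\|^2$ is uniformly integrable. Changing the alignment on an event of vanishing probability thus changes $\widetilde X$ by $o(1)$ in mean square per pixel.

(i) For $T_0\in\mathcal T\setminus\{\delta_0\}$, the function $|\hat T_0-1|^2$ has mean at least 2 and is bounded by 4. It is therefore at least 1 on a third of the frequencies. Assumption 2 gives

$$\liminf_n\min_{T_0\ne\delta_0}\rho(k,T_0*k)>0.$$

Let $\epsilon'$ and $\epsilon''$ be the kernel errors of the two draws. The metric $\rho$ is invariant under signed shifts, so minimality gives $\rho(k',T^\circ*k'')\le\epsilon'+\epsilon''$. Hence

$$\rho\big(T(k')*k,\ T^\circ*T(k'')*k\big)\le2(\epsilon'+\epsilon'').$$

By Theorem 1(a), $T(k'')*T^\circ=T(k')$ with probability tending to one. Since $\mathbb E[\widetilde X\mid Y,k'']=\mathbb E[\widetilde X\mid Y]$, the claim follows from (3).

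(ii) Consider kernels $k_n'$ in the affine space and alignments $T_n$ with $\rho(k_n',T_n*k)\to0$. The norms $|k_n'|$ are bounded. Otherwise, along a subsequence, $|k_n'|\to\infty$ and $k_n'/|k_n'|$ converges to a nonzero finitely supported kernel. This would force $|\hat k_n'|\to\infty$ in measure.

The responses are therefore uniformly bounded, and $|k_n'-T_n*k|\to0$. The two supports must meet, so $T_n$ ranges over a fixed finite set. Unit sum and zero centroid then force $T_n=\delta_0$ eventually. By Theorem 1(a), the random alignment equals $\delta_0$ with probability tending to one. ∎

### D.4 Proof of Corollary 3

The quadratic-only posterior $\nu$, with $\psi'$ appended from its Gaussian conditional, is the posterior of

$$\widetilde Q=Z_n^{-1}\det G(x)^{1/2}\,Q.$$

The normalizing constant $Z_n$ is finite by (7) and Lemma 1(i). Since $\det G\ge1$,

$$\varepsilon_n\le\tfrac12\mathbb E\log\det G(X'),\qquad D_{\rm KL}(P_Y\Vert\widetilde Q_Y)\le D_{\rm KL}(P_Y\Vert Q_Y)+\log Z_n.$$

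The left side of the second inequality is also the divergence of $\operatorname{Law}(X',\psi',Y)$ from $\widetilde Q$. The bound $D_{\rm KL}(P_Y\Vert Q_Y)=o(n)$ in Lemma 2 does not involve the sampler. Applying (5) gives

$$\frac\lambda2\mathbb E|X'|^2\le o(n)+\log\mathbb E\big[\det G(X)^{1/2}e^{\lambda|X|^2/2}\big]=O(n).$$

The last step uses Lemma 1(i) and (7) with $\kappa=\max\{1,1/(\lambda\sigma^2)\}$. Applying (7) again, now with $\kappa\to\infty$ slowly, gives $\varepsilon_n=o(n)$. Parts (a) and (b) follow.

The proof of (c) used $\nu=\pi$ only to write the conditional law of $W'$ as a Gaussian likelihood times a fixed measure. That representation also holds under $\widetilde Q$. ∎
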